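# Unmodified UCB in Restless Mixing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a restless bandit, the times at which an index policy samples an arm depend on past rewards, and this biases its sample means. Existing algorithms avoid the bias by discarding rewards or by playing in batches. We analyze the ordinary UCB rule, which does neither. For independent stationary $\varphi$-mixing arms, at any mixing rate, we prove that UCB almost surely makes $O(\log T)$ suboptimal pulls unless two arms share a *locking value*. For finite-state arms, this exception concerns only a Lebesgue-null set of reward values. The expected regret is logarithmic once the exploration constant is large enough. These conclusions hold although the confidence intervals of UCB can be wrong forever. Under summable mixing and a nondegeneracy condition, we recover the orders $\sum_k\log T/\Delta_k$ and $\sqrt{KT\log T}$ of the i.i.d. theory. We also give two bandits on which UCB has linear regret for every exploration constant. In one, each arm is i.i.d. In the other, the arms are independent and finite-state.

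## 1 Introduction

**Optimism with mixing arms.** An agent repeatedly pulls one of $K$ arms and collects its reward. The standard way to balance exploration and exploitation is UCB [4], which pulls the arm whose sample mean plus confidence bonus is largest. Audiffren and Ralaivola [2, 3] studied this problem for stationary $\varphi$-mixing rewards. They argued that dependence gives the agent a third task, which is to arrange for its samples to be nearly independent. We ask what happens to an agent that ignores this task.

**Rested and restless arms.** A rested arm moves only when pulled, so the agent sees an initial segment of its reward process. A concentration inequality for that process then supports the usual analysis [1, 2, 12]. A restless arm moves at every step, so the agent sees a subsequence selected by its own decisions.

Logarithmic regret was claimed in [2, Section 5] and [3] for UCB-type rules in the restless case. Grünewälder and Khaleghi [7] pointed out that an adaptively sampled subsequence need not be mixing and can have the wrong mean. They concluded that standard UCB is unsuitable, although their example uses a different, purpose-built policy. The established guarantees concern policies that constrain the sampling, through regenerative cycles [12], long epochs or batches [7, 8], or elimination phases [14]. To our knowledge, neither a regret bound nor a counterexample valid for all exploration constants was known for the ordinary rule. We compare with the best arm. Competing with the best switching policy [9] is a different problem.

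**Contributions and organization.** Section 2 defines locking values. Section 3 proves that UCB has logarithmic regret under two qualitative hypotheses and with no mixing rate. The mechanism is that UCB leaves an arm only when its index is essentially no higher than on arrival. Without locking, frequent switches would drive the indices down indefinitely. Heavily used arms are therefore sampled in long runs. Section 4 gives explicit bounds under summable mixing. Section 5 shows that neither hypothesis can be dropped, and that the confidence intervals can fail even when both hold.

The decreasing sequence of switching levels is analogous to Weber's prevailing charge for Gittins indices [13]. We also use the fact that one uninterrupted batch carries little bias [7, Lemma 10], and Gordin's martingale decomposition [6].

## 2 Overview of the problem

Let $X_t=(X_t^1,\dots,X_t^K)$, $t\in\mathbb Z$, be a stationary process in $[0,1]^K$, with $K\ge2$. Put
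$$\mathcal F_t=\sigma(X_s:s\le t),\qquad \mu_k=\mathbb EX_1^k,\qquad \bar X_r^k=\frac{X_1^k+\dots+X_r^k}{r}.$$
We write $*$ for a best arm and $\Delta_k=\mu_*-\mu_k$.

**Definition 1 ($\varphi$-mixing bandit).** Let $\varphi(n)$ be the supremum of $|\mathbb P(A\mid B)-\mathbb P(A)|$ over arms $k$, events $A\in\sigma(X_t^k:t\ge n)$, and non-null events $B\in\mathcal F_0$. The bandit is $\varphi$-mixing if $\varphi(n)\to0$.

We assume this throughout. For independent arms, it says that each arm is $\varphi$-mixing. It implies that each arm is ergodic, and that
$$|\mathbb E[Y\mid\mathcal F_t]-\mathbb EY|\le\varphi(n)$$
for every $[0,1]$-valued function $Y$ of $(X_v^k)_{v\ge t+n}$. The same bound applies at stopping times, by splitting over their values.

Let $N_k(t)$ be the *count* of arm $k$, that is, its number of pulls before time $t$. Let $\hat\mu_k(t)$ be the mean of the rewards from those pulls.

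> **Algorithm UCB($\alpha$).** At time $t\ge1$, pull an arm $I_t$ that maximizes
> $$U_k(t)=\hat\mu_k(t)+b_k(t),\qquad b_k(t)=\sqrt{\frac{\alpha\log t}{N_k(t)}},$$
> and receive $X_t^{I_t}$. An arm with count zero has index $+\infty$.

UCB1 is the case $\alpha=2$. Ties are broken by any rule based on the observed history. For a randomized rule, condition on its independent seed. The regret and pseudo-regret are
$$R_T=T\mu_*-\mathbb E\sum_{t\le T}X_t^{I_t},\qquad \bar R_T=\sum_k\Delta_k\,\mathbb EN_k(T+1).$$
They can differ in a restless bandit. Both are at most $\sum_{k\ne*}\mathbb EN_k(T+1)$.

A *run* is a maximal interval of times at which one arm is pulled. Its *level* is the index of that arm at the start of the run. Its *average* is the mean reward during the run.

**Definition 2 (Locking value).** A real number $m$ is a locking value of arm $k$ if there is no $\varepsilon>0$ such that
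$$\mathbb P\Big(\inf_{r\ge1}|\bar X_r^k-m|\ge\varepsilon\ \Big|\ \mathcal F_0\Big)\ge\varepsilon\quad\text{a.s.}\tag{1}$$
The set of locking values is denoted by $\mathcal L_k$.

Thus $m$ is locking if some pasts nearly guarantee that a running average will come arbitrarily close to $m$. The set $\mathcal L_k$ lies in $[0,1]$ and contains $\mu_k$. It is closed, because the event in (1) also keeps the averages $\varepsilon/2$ away from every point within $\varepsilon/2$ of $m$.

**Proposition 1.**

(a) If $\mathbb P(X_1^k\ge\mu_k\mid\mathcal F_0)$ and $\mathbb P(X_1^k\le\mu_k\mid\mathcal F_0)$ are bounded away from zero, then $\mathcal L_k=\{\mu_k\}$.

(b) The same holds if $X_1^k$ has a uniformly bounded conditional density given $\mathcal F_0$.

(c) If arm $k$ takes finitely many values, each element of $\mathcal L_k\setminus\{\mu_k\}$ is a rational convex combination of them.

The proof is in Appendix A.

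## 3 Logarithmic regret at any mixing rate

**Regret analysis.** We use two hypotheses.

- **(H1)** The sets $\mathcal L_1,\dots,\mathcal L_K$ are pairwise disjoint. In particular, the means are distinct.
- **(H2)** Either the best arm is independent of the family of the other arms, or $\mathbb P(X_1^*\ge\mu_*\mid\mathcal F_0)$ is bounded away from zero.

**Theorem 1 (Regret of UCB).** *Under (H1) and (H2), there are $C,c>0$, depending only on the law of $X$, with the following property. For every $\alpha>0$ there is a random variable $T_0$ with $\mathbb P(T_0>t)=O(t^{-c\alpha})$ such that*
$$N_k(T+1)\le C\alpha\log T+T_0\qquad\text{for all }T\text{ and all }k\ne*.$$
*Hence UCB($\alpha$) almost surely makes $O(\log T)$ suboptimal pulls for every $\alpha>0$. If $\alpha\ge1/c$, both $R_T$ and $\bar R_T$ are $O(\log T)$.*

The main step is to show that an arm is estimated well once its bonus is small. Let $\rho\in(0,1]$ be the least distance between two of the sets $\mathcal L_k$.

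**Theorem 2 (Heavily sampled arms).** *Under (H1), there are $\beta\in(0,\rho/8]$ and $c>0$, depending only on the law of $X$, with the following property. For every $\alpha>0$ there is a random variable $n^\sharp$ with $\mathbb P(n^\sharp>n)=O(e^{-cn})$ such that, for all $k$ and $t$,*
$$N_k(t)\ge n^\sharp\ \text{ and }\ b_k(t)\le\beta\quad\Longrightarrow\quad|\hat\mu_k(t)-\mu_k|\le\rho/8.$$

We need three lemmas. The first is deterministic. The first two are proved in Appendix B.

**Lemma 1.** *There is $t_0=t_0(\alpha,K)$ such that the following hold for $s\ge t_0$.*

*(a) Every bonus $b_k(s)$ is at most $2$. If $k$ is not pulled at time $s$, its index rises by between $b_k(s)/(3s\log s)$ and $1/(s\log s)$. If it is pulled, its index falls by at most $2/N_k(s)$.*

*(b) If $t>s$, and $I_{t-1}\ne k$ or $I_t\ne k$, then*
$$U_k(t)\le U_{I_s}(s)+\frac{t-s}{s\log s}.$$

*(c) Let arm $k$ have count $n$, bonus $b$ and index $u$ at time $s$. Suppose it is then pulled $r$ times in a row, with mean reward $\bar x$, and put $u'=U_k(s+r)$. Then*
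$$(n+r)(u'-u)=r(\bar x-u+\vartheta b),\tag{2}$$
*where $0\le\vartheta\le1$, and $\vartheta\ge1/3$ if $r\le3n$. If these pulls form a whole run, then*
$$\bar x\le u-\vartheta b+\frac{n+r}{s\log s}.\tag{3}$$

*(d) If a run of arm $k$ starts at time $s$ with level $u$ and count $n\le s^{1/8}$, then $U_k(v)\ge u-3/n$ for $s\le v\le s+s^{1/4}$.*

Call $m$ *free for $k$* if its distance from $\mathcal L_k$ is at least $\rho/4$. By compactness, there is one $\varepsilon\in(0,1)$ for which (1) holds simultaneously for all $k$ and all $m$ free for $k$. A run is *free* if its level is free for its arm. It is *off-level* if its average and its level differ by at least $\varepsilon$.

**Lemma 2.** *Fix $\eta>0$ and $G\ge1$. There is a random integer $n^\circ$, with an exponential tail bound that does not depend on $\alpha$, such that the following hold for every arm $k$ and every $n\ge n^\circ$.*

*(a) Let $x_i$ be the $i$th reward collected from $k$. If $0\le n'<n$ and pulls $n'+1,\dots,n$ meet at most $B$ runs, then for all $1\le g\le G$,*
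$$\Big|\sum_{n'<i\le n}(x_i-\mu_k)\Big|\le gB+(\varphi(g)+\eta)n.$$

*(b) Among the first $n$ free runs of $k$, any $j$ consecutive ones include at least $\varepsilon j-\eta n$ off-level runs.*

The third lemma limits how often an arm can be restarted near one free level. Put $A=10/\varepsilon^2$.

**Lemma 3.** *There is a deterministic $n_0=n_0(\alpha,K,\eta)$ with the following property. Let $\eta\le w\le\varepsilon/2$ and $N\ge\max(n^\circ,n_0,w^{-3}\alpha\log t)$. Let $J$ be an interval of length at most $w$ whose points are free for $k$. Then at most $AwN$ runs of $k$ start no later than $t$, with count at most $N$ and level in $J$.*

*Proof.* Take $n_0$ so large that $wN\ge t_0$ and $1/(w\log(wN))\le w$. Discard the runs starting with count below $wN$. There are at most $wN+1$ of them.

List all runs of $k$ from the first to the last of the remaining runs to be counted. Let their levels be $u_1,\dots,u_m$, and let $u_i'$ be the index at the end of run $i<m$. These runs start after time $wN$ with bonus at most $w$. The first $m-1$ end with count at most $N$.

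Between runs, the index rises only through the factor $\sqrt{\log t}$. Therefore
$$\sum_{i<m}(u_{i+1}-u_i')\le\sqrt{\frac{\alpha\log t}{wN}}\le w.$$
Lemma 1(b) gives
$$\sum_{i<m}(u_i'-u_i)_+\le\frac{N}{wN\log(wN)}\le w.$$
Since $|u_1-u_m|\le w$, we obtain $\sum_{i<m}(u_i-u_i')_+\le3w$.

By (3), the average of run $i<m$ is at most $u_i+w$. If that run is off-level, its average is therefore at most $u_i-\varepsilon$, and (2) gives $u_i-u_i'\ge\varepsilon/(2N)$. So at most $6wN/\varepsilon$ of these runs are off-level. By Lemma 2(b), at most $7wN/\varepsilon^2$ of them are free. Adding the last run and the discarded runs proves the bound. ∎

*Proof of Theorem 2.* Choose $g_0$ with $\varphi(g_0)\le\rho/32$, and put
$$\delta=\min\Big(\frac\varepsilon2,\frac{\rho}{100g_0KA}\Big),\qquad\beta=\delta^{3/2}.$$
Choose $g_1$ with $\varphi(g_1)\le\delta/16$. Then choose $\gamma>0$ sufficiently small in terms of these constants, and put $M=\lceil6/\gamma\rceil$. None of these choices depends on $\alpha$. Apply Lemma 2 with $\eta=\gamma$ and $G=\max(g_0,g_1)$.

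Let $t_1=n_1+n^\circ\gamma^{-M-1}$, where $n_1$ is a sufficiently large deterministic number that may depend on $\alpha$. In Steps 1 and 2 we fix $t\ge t_1$. Write $B(v)$ for the total number of runs started by time $v$.

*Step 1: there is a time up to which switches are rare.* The levels of runs starting in $(\gamma^Mt,t]$ lie in $[0,3]$. By Lemma 1(b), a later level exceeds an earlier one by at most $\gamma/2$.

Consider the windows $(\gamma^{i+1}t,\gamma^it]$, $0\le i<M$. In at least one of them, all levels lie in an interval of length $\gamma$. Otherwise each window would contain a fall of more than $\gamma$, and the net fall would exceed $M\gamma/2\ge3$.

Let $s$ be the last integer in such a window. The interval is free for all arms except at most one. Lemma 3, with $w=\gamma$ and $N=s$, bounds the number of runs of the other arms in the window. Runs of the exceptional arm are separated by runs of the others. Hence
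$$B(s)\le3KA\gamma s.\tag{4}$$

*Step 2: switches remain rare up to time $t$.* Let $j$ be the arm pulled most often in $(s/2,s]$, and let $s'$ be its last pull there. Then $N_j(s')\ge s/(3K)$. We prove by induction on $v\in[s',t]$ that
$$B(v-1)\le A'\gamma s\qquad\text{and}\qquad|U_j(v)-\mu_j|\le\delta/4,\tag{5}$$
where $A'$ does not depend on $\gamma$.

The first inequality implies the second. Indeed, Lemma 2(a) with $g=g_1$ gives
$$|\hat\mu_j(v)-\mu_j|\le3Kg_1A'\gamma+\delta/16+\gamma\le\delta/8,$$
and $b_j(v)\le\delta/8$ because $t$ is large. For $v\le s+1$, the first inequality follows from (4).

Let $v>s+1$, and assume (5) at earlier times. Every run starting in $(s,v-1]$ has level in
$$J=[\mu_j-\delta/2,\ \mu_j+\delta/2].$$
The lower bound holds because the level is at least the index of $j$. The upper bound is Lemma 1(b), applied from time $s'$. The interval $J$ is free for every $k\ne j$.

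Take $k\ne j$ with a run starting in $(s,v-1]$. Let $N$ be its count at the start of the last such run, so that it has at most $N+1$ such runs. Suppose $N\ge\gamma s$. Its bonus at that time is at most $\delta$, so its sample mean is at least $\rho/2$ away from $\mu_k$. By Lemma 3, its first $N$ pulls meet at most $B(s)+A\delta N$ runs. Lemma 2(a) gives
$$\frac\rho2\le\frac{g_0B(s)}N+g_0A\delta+\frac\rho{32}+\gamma\le\frac{g_0B(s)}N+\frac\rho4.$$
In all cases, then, $N\le\max(\gamma s,4g_0B(s)/\rho)$. Runs of $j$ are separated by runs of other arms, so (4) yields $B(v-1)\le A'\gamma s$. This completes the induction.

By (5) and Lemma 1(b), we have shown:
$$\text{every run starting at a time }t\ge t_1\text{ has level within }\delta/2\text{ of some }\mu_j.\tag{6}$$

*Step 3: conclusion.* Put $n^\sharp=t_1/\delta$. Suppose that $N=N_k(t)\ge n^\sharp$ and $b_k(t)\le\beta$. The second condition says that $N\ge\delta^{-3}\alpha\log t$.

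Consider the last run of $k$ that starts before $t$ with count at least $\delta N$ and level within $\delta/2$ of $\mu_k$. Let $n'$ be its starting count, or put $n'=0$ if there is no such run. Its starting bonus is at most $\delta$, so
$$\Big|\sum_{i\le n'}(x_i-\mu_k)\Big|\le2\delta N.$$
By (6), each later run of $k$ before $t$ either starts with count below $\delta N$ or has level within $\delta/2$ of another mean. By Lemma 3, pulls $n'+1,\dots,N$ meet at most $KA\delta N$ runs. Lemma 2(a) now gives
$$|\hat\mu_k(t)-\mu_k|\le2\delta+g_0KA\delta+\rho/32+\gamma\le\rho/8.\qquad∎$$

It remains to exclude a best arm that is both underestimated and rarely pulled.

*Proof of Theorem 1.* Call a run of the best arm *poor* if its average is below $\mu_*-\rho/16$. Call a run *fresh* if its arm was not pulled during the preceding $g$ steps.

*Step 1: fresh runs cannot all be poor.* By Appendix A, the event
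$$E=\{\bar X_r^*\ge\mu_*-\rho/16\text{ for all }r\ge1\}$$
has positive probability. Choose $g$ with $\varphi(g)\le\mathbb P(E)/2$.

If the best arm is independent of the others, condition on their entire paths. At the end of a run of the best arm, the starting time of its next run is then determined. If that next run is fresh, it has conditional probability at least $\mathbb P(E)/2$ of not being poor. Under the other alternative in (H2), Appendix A shows that $\mathbb P(E\mid\mathcal F_0)$ is bounded away from zero, which gives such a bound for every run.

Put $\lambda=e^{-9/\beta}$ and $\eta'=\rho\lambda\beta^2/64$. A union bound gives a random integer $n^\flat$, with an exponential tail bound independent of $\alpha$, that has the following property. For $n\ge n^\flat$, the first $n$ fresh runs of the best arm contain no $\lceil\eta'n\rceil$ consecutive poor ones.

*Step 2: a low index forces many poor fresh runs.* Write $L=\alpha\log t$. Let $T_0$ be the first time that exceeds a large deterministic threshold and satisfies $\lambda L/4\ge\max(n^\sharp,n^\flat)$. Its tail is $O(t^{-c\alpha})$. We claim that
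$$t\ge T_0\ \text{ and }\ I_t\ne*\quad\Longrightarrow\quad U_*(t)\ge\mu_*-\rho/2.\tag{7}$$

Suppose this fails at $t$. By Lemma 1(a), the count of the best arm is at least $\lambda L/4$ throughout $[t^\lambda,t]$. By Theorem 2, its bonus exceeds $\beta$ whenever its index is below $\mu_*-\rho/8$ in this period. In particular, $N_*(t)\le L/\beta^2$.

Let $s$ be the last time in $[t^\lambda,t]$ with $I_s\ne*$ and $U_*(s)\ge\mu_*-\rho/8$. If there is none, let $s$ be the first time in $[t^\lambda,t]$ with $I_s\ne*$.

Group the runs of the best arm in $(s,t)$ into *clusters*, starting a cluster at the first run and at each fresh run. The clusters last $O(\log t)$ steps in total. By Lemma 1(d), the index falls by at most $12/(\lambda L)$ over each cluster. Outside clusters it rises.

The net falls over the clusters sum to at least $3\rho/8$. In the first case of the definition of $s$, this follows from $U_*(s)-U_*(t)\ge3\rho/8$. In the second case $s=t^\lambda+O(\log t)$, and Lemma 1(a) shows that the rises outside clusters total at least
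$$\frac\beta3\log\frac1\lambda-o(1)\ge2,$$
whereas $U_*(t)-U_*(s)<1$.

There are therefore at least $\rho\lambda L/32$ clusters. Each one after the first begins with a fresh run of level at most $\mu_*-\rho/8+o(1)$. By (3), that run is poor. This contradicts Step 1 with $n=\lceil L/\beta^2\rceil$, and proves (7).

*Step 3: counting pulls.* If $k\ne*$ is pulled at $t\ge T_0$, then (7) gives $U_k(t)\ge\mu_k+\rho/2$. Also $N_k(t)\ge L/4\ge n^\sharp$. Theorem 2 forces $b_k(t)>\beta$, that is, $N_k(t)<\alpha\beta^{-2}\log t$. This proves the bound with $C=\beta^{-2}$. Finally, $\mathbb E\min(T_0,T)=O(\log T)$ when $c\alpha\ge1$. ∎

**Discussion.** For independent arms, (H2) is automatic, and Theorem 1 covers the following settings.

- **I.i.d. arms and positive Markov chains.** Proposition 1(a) applies to i.i.d. arms and to finite chains with positive transition probabilities. Distinct means suffice.
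- **All finite-state mixing arms, with generic rewards.** Let $X_t^k=f_k(Y_t^k)$, where the $Y^k$ are finite-valued stationary $\varphi$-mixing processes. Irreducible aperiodic Markov chains are examples. By Proposition 1(c), failure of (H1) puts the reward table $(f_k(y))_{k,y}$ in a countable union of hyperplanes. The theorem thus holds for Lebesgue-almost every table.
- **Noisy rewards.** If the rewards include independent additive noise with a bounded density, however narrow, Proposition 1(b) applies. Distinct means again suffice.

For the expected regret, a lower bound on $\alpha$ is needed already with i.i.d. rewards [10]. See [5] for related polynomial regret tails.

## 4 Summable mixing: explicit bounds

### 4.1 Hypotheses and regret

In this section the arms may depend on one another. Assume that $\Lambda=1+\sum_{n\ge1}\varphi(n)$ is finite. Assume also that, for some $\kappa>0$ and every $k$, almost surely
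$$\mathbb P(X_1^k\ge\mu_k+\kappa\mid\mathcal F_0)\ge\kappa,\qquad\mathbb P(X_1^k\le\mu_k-\kappa\mid\mathcal F_0)\ge\kappa.\tag{8}$$
Put
$$r_0=\lceil4\Lambda/\kappa\rceil,\qquad p=\kappa^{r_0},\qquad\alpha_0=5\cdot10^4\Lambda^2/p^2.$$
The threshold $\alpha_0$ depends neither on $K$ nor on the gaps.

**Theorem 3.** *Let $\alpha\ge\alpha_0$.*

*(a) For $T\ge2$, the fixed-horizon version of UCB, which uses $\log T$ in place of $\log t$, satisfies*
$$R_T\le\sqrt{\alpha KT\log T}+K+1.$$

*(b) If the means are distinct, UCB($\alpha$) satisfies*
$$\limsup_{T\to\infty}\frac{\max(R_T,\bar R_T)}{\log T}\le\frac{225\,\alpha\Lambda^2}{\kappa^4}\sum_{k\ne*}\frac1{\Delta_k}.$$

### 4.2 Concentration inequality

Fix an arm and drop its label. Put
$$h_t=\sum_{s>t}\mathbb E[X_s-\mu\mid\mathcal F_t],\qquad\zeta_t=X_t-\mu+h_t-h_{t-1}.$$
Then $|h_t|\le\Lambda-1$, and the $\zeta_t$ are martingale differences bounded by $2\Lambda$. On any time interval $J$,
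$$\Big|\sum_{t\in J}(X_t-\mu)-\sum_{t\in J}\zeta_t\Big|\le2\Lambda.\tag{9}$$

**Proposition 2.** *Let $x_1,x_2,\dots$ be the rewards collected from the arm by any policy, and let $z\ge1$. With probability at least $1-3T^2e^{-z}$, the following holds for all $n'<n\le T$. If every whole run contained in pulls $n'+1,\dots,n$ has average at most $\mu$, then*
$$\sum_{n'<i\le n}(x_i-\mu)\ge-\frac{9\Lambda}{p}\big(\sqrt{nz}+z\big).$$

*Proof.* Call a run *rising* if its first $r_0$ rewards, or all its rewards if it is shorter, are at least $\mu+\kappa$. By (8), each run is rising with conditional probability at least $p$. Mark the pulls after the first $r_0$ of a rising run. Whether a pull is marked is known before its reward is drawn.

With the stated probability, the following three bounds hold for all $n'<n\le T$ and all $B$:

1. The sum of the $\zeta_t$ over pulls $n'+1,\dots,n$ is at least $-3\Lambda\sqrt{nz}$.
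2. The same bound holds for the sum over the marked pulls in that range.
3. Any $B$ consecutive runs among the first $T$ contain at least $pB/2-z$ rising runs.

The first two follow from Azuma's inequality. The third follows from $\mathbb Ee^{-Z}\le e^{-pB/2}$, where $Z$ counts the rising runs. Pulls that never occur contribute zero, and runs that never occur count as rising.

Suppose the range contains $B$ whole runs, all with average at most $\mu$. In a rising one, the marked rewards have centered sum at most $-r_0\kappa\le-4\Lambda$. By (9), their $\zeta$-sum is at most $-2\Lambda$. Bound 2, applied to the pulls in these $B$ runs, allows at most $\frac32\sqrt{nz}$ rising runs. Bound 3 then gives $B\le(3\sqrt{nz}+2z)/p$.

The range meets at most $B+2$ runs. By bound 1 and (9), its centered sum is at least $-3\Lambda\sqrt{nz}-2\Lambda(B+2)$, which proves the claim. ∎

### 4.3 Regret analysis

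*Optimism.* Let $L=\alpha\log T$. For the fixed-horizon version, put $d=0$. For UCB($\alpha$), take $T$ so large that $L/4\ge t_0$, and put $d=4/\log(L/4)$. Let $m_n$ be the mean of the first $n$ rewards from the best arm. We claim that, with probability at least $1-3T^{-3}$,
$$m_n+\sqrt{L/n}\ge\mu_*-d\qquad\text{for all }1\le n\le N_*(T).\tag{10}$$

Suppose $n$ is the first violation. Then $n>L$. Let $n'<n$ be the largest integer such that
$$n'\le\lceil n/4\rceil\qquad\text{or}\qquad m_{n'}\ge\mu_*-d-\tfrac34\sqrt{L/n'}.$$
In either case $n'(m_{n'}-\mu_*+d)\ge-\frac34\sqrt{nL}$, using the minimality of $n$ in the first case. Hence
$$\sum_{n'+1<i\le n}(x_i-\mu_*)\le1-\tfrac14\sqrt{nL}\le-\tfrac15\sqrt{nL}.$$

A whole run in this range starts with a count $a>n'\ge n/4$ and has length at most $3a$. By (3), its average is at most
$$m_a+\tfrac23\sqrt{L/a}+d\le\mu_*.$$
For the fixed-horizon version, the indices of unpulled arms are constant, so (3) holds without its last term and without the restriction $s\ge t_0$.

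Proposition 2 with $z=5\log T$ bounds the same sum below by $-18(\Lambda/p)\sqrt{5nL/\alpha}$. This is a contradiction for $\alpha\ge\alpha_0$, which proves (10).

*Proof of Theorem 3(a).* On the event (10), every pulled arm has index at least $\mu_*$. Apply this at the last pull of an arm that is pulled $n$ times in total. Its total reward is at least $n\mu_*-1-\sqrt{nL}$. Sum over the arms and use Cauchy–Schwarz. The failure event contributes at most $3T^{-2}\le1$. ∎

*Proof of Theorem 3(b).* By (8) and Proposition 1(a), Theorem 1 applies. Almost surely, each suboptimal count is of order $\log t$, so $U_*(t)\to\mu_*$ by the ergodic theorem. By Lemma 1(b), the levels of all runs also tend to $\mu_*$.

Fix $k\ne*$. Let $n_i$, $u_i$ and $u_i'$ be the starting count, level and final index of its $i$th run. At the start $t$ of run $B+1$, put $N=n_{B+1}$ and $L=\alpha\log t$. Since $u_i$ converges, summation by parts gives $\sum_{2\le i\le B}n_{i+1}(u_i-u_{i+1})=o(N)$. Therefore
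$$\sum_{2\le i\le B}n_{i+1}(u_i-u_i')=\sum_{2\le i\le B}n_{i+1}(u_{i+1}-u_i')+o(N).\tag{11}$$
Each term in the right-hand sum is $\sqrt{n_{i+1}}$ times an increment of $\sqrt{\alpha\log t}$. That sum is thus at most $\sqrt{NL}$.

By Lemma 1(b), each term on the left is at least $-o(1)$. Consider a late run that starts with bonus at most $\kappa/2$ and whose first reward is at most $\mu_k-\kappa$. By (2), its first pull lowers the index by at least $\kappa/(2(n_i+1))$. Lemma 1(b), applied from the next time, shows that its term is at least $\kappa/2-o(1)$.

By (8) and the martingale strong law, at least $\kappa B-o(N)$ runs have such a first reward. At most $\min(N,4L/\kappa^2)+1\le2\sqrt{NL}/\kappa+1$ runs have a larger starting bonus. Thus (11) gives
$$B\le4\kappa^{-2}\sqrt{NL}+o(N).$$
By monotonicity, this bound on the number of runs holds at all times.

Whenever $k$ is pulled, its index is at least $\mu_*-o(1)$. By (9) and the martingale strong law,
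$$N\Delta_k\le\sqrt{NL}+2\Lambda B+o(N)\le9\Lambda\kappa^{-2}\sqrt{NL}+o(N).$$
Write $B_k(T)$ for the number of runs of $k$ started by time $T$. We obtain, almost surely,
$$\limsup_T\frac{N_k(T+1)}{\log T}\le\frac{81\alpha\Lambda^2}{\kappa^4\Delta_k^2},\qquad\limsup_T\frac{B_k(T)}{\log T}\le\frac{36\alpha\Lambda}{\kappa^4\Delta_k}.$$

By Theorem 2, both numerators are at most
$$\alpha\beta^{-2}\log T+n^\sharp+1+\#\{t:U_*(t)<\mu_*-\rho/2\}.$$
The last term is integrable, by (10) applied with $T=t$. Reverse Fatou therefore gives the same two bounds in expectation.

Finally, there are at most $1+2\sum_{k\ne*}B_k(T)$ runs in total, and the martingale terms in (9) have mean zero. Hence
$$R_T\le\bar R_T+2\Lambda\Big(1+2\sum_{k\ne*}\mathbb EB_k(T)\Big).$$
The constant is $81+144=225$. ∎

## 5 Failures of UCB and of its confidence intervals

Neither hypothesis of Theorem 1 can be removed, even under very fast mixing.

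**Theorem 4.** *On each of the following two-armed bandits, $\liminf R_T/T>0$ and $\liminf\bar R_T/T>0$, for every $\alpha>0$ and every tie-breaking rule.*

*(a) $X_t^1=\xi_{t-1}$ and $X_t^2=0.3+0.2\,\xi_t$, where the $\xi_t$ are independent fair bits.*

*(b) Arm 2 is constantly $\frac12$. Arm 1 is the stationary concatenation of independent words, each chosen with equal probability from the one-letter word $(\frac12)$ and the word*
$$W=(1,1,1,1,0,0,0,0,1,\underbrace{\tfrac12,\dots,\tfrac12}_{8}).$$

In (a), each arm is i.i.d. and $\varphi(2)=0$. We have $\mathcal L_2=\{0.4\}$. The running averages of arm 1 stay away from $0.4$ if $\xi_1=1$ and all running averages of $\xi_2,\xi_3,\dots$ are at least $0.45$. Thus (H1) holds. With single pulls and vanishing individual mixing coefficients, the restless algorithm of [2] reduces to UCB. Its regret bound therefore needs an assumption on the joint law of the arms.

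In (b), the arms are independent, so (H2) holds. Arm 1 is a function of a finite irreducible aperiodic Markov chain. The value $\frac12$ is locking for both arms.

*Proof of (a).* Here $\mu_1=0.5$ and $\mu_2=0.4$. The rewards collected from arm 2 are i.i.d. Fix a large $t_1$. With positive probability, $\xi_0=\dots=\xi_{2t_1}=0$ and the running averages of the later rewards from arm 2 never exceed $0.45$. Work on this event.

As long as arm 1 has paid only zeros, it is pulled only when its bonus is at least $0.3$. Hence $N_1(t)=O(\log t)$, and $U_2(t)\le0.46$ for $t\ge t_1$. Two facts follow for such $t$.

- If arm 2 pays $0.5$, its index rises by at least $0.04/t$, by (2). The other index rises by at most $1/(t\log t)$. So arm 2 is pulled again.
- When a run of arm 1 starts, $U_1-U_2=O(1/t)$, by Lemma 1(a). A zero reward lowers $U_1$ by an amount of order $1/\log t$. So the run has length one.

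Arm 2 is pulled at some time in $[t_1,2t_1]$. From then on, by induction, arm 1 is pulled only just after arm 2 pays $0.3$, and so it always pays zero. Consequently $\mathbb EN_2(T+1)\ge c'T$ for some $c'>0$ and all large $T$.

Given the observed history, the expected reward of arm 1 exceeds $\frac12$ only just after arm 2 has paid $0.5$. At large times, such a switch requires that arm 2 was pulled with index above $0.46$. By Hoeffding's inequality, this happens $O(\log T)$ times in expectation. Hence $R_T\ge0.1c'T-O(\log T)$. ∎

*Proof of (b).* Here $\mu_1=\frac12+\frac1{36}$. Call a time *balanced* if the counts are equal and both sample means are $\frac12$. After a balanced time $t$, arm 1 is first pulled at $t$ or $t+1$.

Suppose that its rewards from that pull onward first return to average $\frac12$ after $r\le8$ steps, having stayed above it until then. During those steps, its sample mean exceeds $\frac12$ by an amount of order $1/t$, whereas the bonuses differ by $o(1/t)$. For large $t$, UCB therefore makes these $r$ pulls in a row and then lets arm 2 catch up. The next balanced time is $t+2r$.

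Number the letters of an occurrence of $W$ from $0$ to $16$. Starting at positions $0,1,2$ gives $r=8,6,4$ respectively. Starting at a letter $\frac12$ gives $r=1$. Balanced times advance by two until they reach position $-1$ or $0$. They then move as follows.

| Position of a balanced time | Possible next positions |
|---|---|
| $-1$ | $1,\ 15$ |
| $0$ | $12,\ 16$ |
| $1$ | $9,\ 13$ |

Positions $9$ to $16$ all carry $\frac12$, so the pattern continues into the following words. The reward $1$ at position $8$ is never collected.

With positive probability, arm 1 begins with a sufficiently long string of $\frac12$'s. On this event, balanced times recur with bounded gaps. Thus $N_2(T+1)=T/2+O(1)$ and the total reward is $T/2+O(1)$. This proves the claim for $\bar R_T$.

For $R_T$, it remains to check that the total reward is almost surely at most $T\mu_1+o(T)$. Let $s\le T$ be the last pull of arm 2. If $N_2(s)\le\sqrt T$, use the ergodic theorem. Otherwise $\hat\mu_1(s)\le U_2(s)=\frac12+o(1)$. The reward up to $s$ is then at most $s/2+o(T)$, and the reward after $s$ is $(T-s)\mu_1+o(T)$. Fatou's lemma completes the proof. ∎

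With independent i.i.d. arms, adaptive sampling biases sample means at finite times [11], but they still converge to the true means. In a restless bandit the bias can persist. Theorem 1 therefore cannot be proved by restoring the usual two-sided confidence intervals.

**Proposition 3.** *Let arm 1 be constantly $\frac34$. Let arm 2 be the stationary symmetric Markov chain on $\{0,1\}$ with flip probability $q=10^{-4}$. Then (H1) and (H2) hold. Nevertheless, for every $\alpha>0$, almost surely*
$$\hat\mu_2(t)-b_2(t)\ge\mu_2+0.05\qquad\text{for all large }t.$$

The proof is in Appendix C.

## 6 Conclusion

For independent finite-state mixing arms with generic rewards, UCB needs no separate device for recovering independence. Its own switching rule produces long runs on heavily used arms and widely spaced retries on the others. It can be defeated by an exact coincidence between reward values, or by dependence between arms that makes every retry start badly.

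Our hypotheses are sufficient, and they do not characterize all bandits on which UCB succeeds. The constants in Theorem 1 are not explicit, and the threshold in Theorem 3 is exponential in $\Lambda$. We do not know whether a polynomial threshold suffices for independent arms.

## Appendix A: Proof of Proposition 1

Drop the arm label. For $d>0$, let $E_d=\{\bar X_r\ge\mu-d\text{ for all }r\ge1\}$. By the ergodic theorem, the partial sums of $X_t-\mu+d$ tend to $+\infty$. They therefore attain their minimum at a finite time, after which a shifted copy of $E_d$ occurs. Stationarity gives $\mathbb P(E_d)>0$.

Suppose that $\mathbb P(X_1\ge\mu\mid\mathcal F_0)\ge\kappa$. Choose $g$ with $\varphi(g)\le\mathbb P(E_d)/2$, and put $r=\lceil g/d\rceil$. If the first $r$ rewards are at least $\mu$, the partial sum reaches at least $g$. It then remains nonnegative for the next $g-1$ steps. Requiring a copy of $E_d$ from time $r+g$ onward gives
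$$\mathbb P(E_d\mid\mathcal F_0)\ge\kappa^r\,\mathbb P(E_d)/2.$$
Thus no $m<\mu$ is locking. The symmetric argument handles $m>\mu$ and proves (a).

For (b) and (c), let $d=|m-\mu|>0$, and choose $g$ with $\varphi(g)\le1/4$. Apply the ergodic theorem to $X_g,X_{g+1},\dots$, and note that the earlier terms change $\bar X_r$ by at most $g/r$. This gives $r_1$ such that
$$\mathbb P\big(|\bar X_r-m|\ge d/2\text{ for all }r>r_1\mid\mathcal F_0\big)\ge1/2.$$
In case (b), the conditional probability that one of the first $r_1$ averages is within $\varepsilon$ of $m$ is $O(r_1^2\varepsilon)$. In case (c), these averages take finitely many values, all rational convex combinations of the reward values. If $m$ is not such a combination, they stay a positive distance from $m$. In both cases (1) holds for small $\varepsilon$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) Some arm is pulled at least $s/(2K)-1$ times in $[s/2,s)$. At its last such pull $s'$, its index is at most $1+o(1)$. All bonuses at $s'$ are therefore at most $1+o(1)$. Counts only increase and $\log s/\log s'\to1$, so $b_k(s)\le2$.

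An unpulled index rises by
$$b_k(s)\Big(\sqrt{\log(s+1)/\log s}-1\Big),$$
which gives the two bounds. A pull at count $n$ lowers the sample mean by at most $1/n$, and the bonus by at most $b_k(s)/(2n)\le1/n$.

(b) Let $V(v)$ be the second largest index at time $v$. At time $v+1$, the $K-1$ arms not pulled at $v$ have indices at most $V(v)+1/(v\log v)$. The same bound therefore holds for $V(v+1)$. Iterate from $V(s)\le U_{I_s}(s)$.

(c) Put $f(x)=\sqrt{\alpha(n+x)\log(s+x)}$. The definition of the index gives
$$(n+r)(u'-u)=r(\bar x-u)+f(r)-f(0).$$
The function $f$ is increasing and concave, and $f'(0)=\frac b2\big(1+\frac n{s\log s}\big)\le b$. Moreover,
$$f(r)-f(0)\ge\frac{rb\sqrt n}{\sqrt{n+r}+\sqrt n},$$
which is at least $rb/3$ when $r\le3n$. This proves (2). At the end of a run, (b) gives $u'-u\le r/(s\log s)$, which proves (3).

(d) Let $s'<s$ be the last time at which an arm $j$ with count at least $\sqrt s$ was pulled. Then $j\ne k$ and $s-s'\le K(\sqrt s+1)+1$. By (b), $U_j(s')\ge u-O(s^{-1/2})$.

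Arm $j$ is pulled at most $s^{1/4}+2$ times in $[s',s+s^{1/4}]$. By (a), its index stays above $u-O(s^{-1/4})\ge u-1/n$ in that period. Arm $k$ is pulled only when its index is at least as large. A pull costs it at most $2/n$, and otherwise its index rises. ∎

*Proof of Lemma 2.* (a) Let $t_i$ be the time of the $i$th pull of $k$. It is finite by Lemma 1(a). Put $Y_i=X_{t_i+g}^k-\mu_k$. Shifting a time interval by $g$ changes its total reward by at most $g$. The sum in the lemma therefore differs from $\sum_{n'<i\le n}Y_i$ by at most $gB$.

We have $|\mathbb E[Y_i\mid\mathcal F_{t_i}]|\le\varphi(g)$, and $Y_i$ is $\mathcal F_{t_{i+g}}$-measurable. Apply Azuma's inequality separately in each residue class of $i$ modulo $g$. This bounds $|\sum Y_i|$ by $(\varphi(g)+\eta)n$, except with probability exponentially small in $n$.

(b) The level of a run is known before its first reward. By (1), each free run is off-level with conditional probability at least $\varepsilon$. The outcome is known when the run ends. If there are only finitely many free runs, complete the sequence of indicators by ones. Azuma's inequality gives the claim for each range, except with probability exponentially small in $n$.

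For each $n$, there are $O(KGn^2)$ events to consider, and none of the bounds depends on $\alpha$. Take $n^\circ$ to be one more than the last $n$ for which one of them fails. ∎

## Appendix C: Proof of Proposition 3

Proposition 1(a) gives $\mathcal L_1=\{\frac34\}$ and $\mathcal L_2=\{\frac12\}$. Theorem 1 applies, and so does identity (11) for arm 2, whose derivation used only that theorem and Lemma 1. Define fresh runs using $g$ with $\varphi(g)\le1/4$, and let $F$ be their number.

From the start of a fresh run, the chain produces $1/q$ consecutive ones with conditional probability at least $\frac14(1-q)^{1/q-1}\ge\frac1{12}$. By (3), a late whole run has average at most $\frac34+o(1)$, so it cannot end during those ones. The martingale strong law gives $F\le(12q+o(1))N$.

Consider the left side of (11), and let $s$ be the start of run $i$. Then $u_i\le U_1(s)+O(1/s)$. The last pull of the run is made at an index at least $U_1(s)$, so Lemma 1(a) bounds the term by $2+o(1)$. If the next run is not fresh, arm 2 regains the top index within $g$ steps. During these steps, $U_1$ falls and $U_2$ rises by only $O(g/s)$, so the term is $o(1)$. The left side is thus at most $2F+o(N)$.

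On the right side, a wait during which $\alpha\log t$ grows from $L'$ to $L''$ contributes $\sqrt{n_{i+1}}(\sqrt{L''}-\sqrt{L'})$. Since $n_{i+1}\ge L''/4$ by Lemma 1(a), this is at least $(L''-L')/4$. The growth of $\alpha\log t$ during the runs themselves is $o(N)$. Hence
$$L/4\le24qN+o(N).$$

It follows that $\limsup b_2\le\sqrt{96q}<0.1$ at the starts of runs. The bonus decreases during a run and increases until the next start, so the same bound holds over all times. Finally, $U_2(t)\ge\frac34-o(1)$ by Lemma 1(a). Therefore $\hat\mu_2-b_2=U_2-2b_2\ge0.55$ eventually. ∎
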